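\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\gfp}{\mathrm{gfp}(T'_P)}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\sy}[1]{\mathit{#1}}

\title{Structural Resolution with Co-inductive Loop Detection\\ beyond Unification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Co-inductive structural resolution closes a loop only when a goal unifies with an ancestor, so its answers are rational trees. We replace unification by a strictly weaker test, decidable in polynomial time for finite goals, and prove that the resulting calculus is sound for the greatest complete Herbrand model of every definite program. Its answers are limits of fair SLD-derivations without occurs check. As the program varies, its ground answers are exactly the computable trees over finite signatures. Under either of two linearity conditions, the calculus is complete for proofs whose clause choices form a regular tree. No effective sound calculus has this property for all programs.
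\end{abstract}

\section{Introduction}

A co-inductive logic program is read in its greatest complete Herbrand model, where both terms and proofs may be infinite. The usual way to finish such a proof in finite time is loop detection: a goal is discharged when it unifies with one of its ancestors. Adding this rule to SLD resolution gives co-SLD resolution~\cite{Simon,AD}. Li~\cite{Li} added it to structural resolution and proved that the combination, co-S-resolution, is sound for the greatest complete Herbrand model.

The reach of this rule is now well understood. Komendantskaya and Li~\cite{KL} related a restricted form of it to computations at infinity, for universal and observationally productive programs. Dagnino, Ancona and Zucca~\cite{DAZ} showed that co-SLD resolution is sound and complete for the regular semantics, which admits proofs with finitely many distinct atoms. These results also mark the limits of the rule. The standard example is
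\begin{equation}\label{eq:from}
\sy{from}(X,\sy{cons}(X,Y))\leftarrow \sy{from}(s(X),Y)
\end{equation}
with the goal $\leftarrow\sy{from}(0,Z)$. The derivation uses the same clause for ever, but no goal unifies with an ancestor, and the answer is an irrational tree. Co-inductive uniform proofs~\cite{BKL} handle the example once a fixed point term for the answer and a suitable co-induction hypothesis have been found.

In this paper we show that soundness does not need the two atoms of a loop to unify. We let a goal be \emph{linked} to any ancestor with the same predicate. A finished derivation is then a finite graph of program clauses, and we accept it if it has no \emph{clash}, a certain kind of path between two different symbols. For a finite goal this takes time polynomial in the size of the graph, and no invariant or description of the answer has to be supplied. We prove the following.
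\begin{enumerate}
\item The calculus is sound for every definite program, and each answer is the limit of a fair SLD-derivation without occurs check. Every co-S-refutation is accepted, with an answer at least as general as before. So Theorem~\ref{thm:sound} contains Li's theorem.
\item The calculus is complete for the regular semantics. If the program and goal are input-linear or body-linear, it is complete for all proofs whose \emph{clauses} form a regular tree, however irregular their atoms are (Theorem~\ref{thm:complete}). No effective sound calculus achieves this for all programs and goals (Proposition~\ref{prop:limit}).
\item Every computable ground tree over a finite signature is the computed answer, and the only correct answer, to a goal for a program of three clauses. Conversely, every ground computed answer is computable (Theorem~\ref{thm:computable}).
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and recalls co-S-resolution. Section~\ref{sec:main} defines the calculus and proves the three theorems. Section~\ref{sec:related} discusses earlier work and what remains out of reach. Appendix~\ref{app} gives the algorithm for the test.

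\section{Preliminaries}\label{sec:prelim}

Terms and atoms are finite or infinite trees~\cite{Courcelle,Lloyd} over a signature with at least one function symbol. A \emph{symbol} is a function or predicate symbol. Positions are words of positive integers, $\varepsilon$ is the empty word, and $t|_\pi$ is the subtree of $t$ at $\pi$. A tree is \emph{rational} if it has finitely many distinct subtrees. A program $P$ is a finite set of definite clauses made of finite atoms. A goal is a finite list of rational atoms, and it is called \emph{finite} if these atoms are finite.

\begin{defn}[Substitution, Unifier]
A substitution is any map from variables to terms. It is a unifier of a possibly infinite set $E$ of equations if it makes the two sides of each equation the same tree. A unifier $\tau$ is \emph{most general} (an mgu) if every unifier agrees with some $\tau\eta$ on the variables of $E$.
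\end{defn}

As in~\cite{Li}, there is no occurs check. We use the standard fact that a finite solvable set of equations between rational trees has a computable, rational, idempotent mgu involving only its own variables~\cite{Courcelle}. Such an mgu $\theta$ satisfies $\theta\delta=\delta$ for every unifier $\delta$. Solving equations one after another and composing these mgus gives an mgu of the whole set.

\begin{defn}[Convergence]
Trees $t_1,t_2,\ldots$ \emph{converge} to $t$ if, for each $d$ and all sufficiently large $n$, the trees $t_n$ and $t$ agree down to depth $d$ up to a bijective renaming of variables. A goal is treated as a single tree for this purpose.
\end{defn}

An SLD-derivation is \emph{fair} if it does not fail and every atom in it is eventually selected. Its \emph{partial answers} are the instances of the initial goal under the compositions of its first $n$ mgus.

\begin{defn}[Greatest Complete Herbrand Model]
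For a set $I$ of possibly infinite ground atoms, $T'_P(I)$ consists of the heads of those ground instances of clauses of $P$ whose bodies lie in $I$. The greatest complete Herbrand model $\gfp$ is the union of all $I$ with $I\subseteq T'_P(I)$. The union of all finite such $I$ is the \emph{regular semantics} of $P$~\cite{DAZ}.
\end{defn}

\begin{defn}[co-S-Resolution~\cite{Li}]\label{def:cos}
Each atom $A_i$ of a goal carries a set $S_i$ of ancestors, initially empty. A step selects a pair $(A_k,S_k)$ and applies one of the following rules, where $B_0\leftarrow B_1,\ldots,B_m$ is a freshly renamed clause of $P$.
\begin{enumerate}
\item (Rewriting Reduction) If $B_0\theta=A_k$, with $\theta$ acting only on the variables of $B_0$, replace the pair by $(B_1\theta,S'),\ldots,(B_m\theta,S')$, where $S'=S_k\cup\{A_k\}$.
\item (Substitution Reduction) If $\theta$ is a rational unifier of $B_0$ and $A_k$, and $A_k$ is not an instance of $B_0$, apply $\theta$ to all atoms and ancestors.
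\item (Loop Detection) If $\theta$ is a rational unifier of $A_k$ and some $B\in S_k$, delete the pair and apply $\theta$ to all remaining atoms and ancestors.
\end{enumerate}
A \emph{co-S-refutation} is a finite sequence of steps that reaches the empty goal and never uses rule~2 twice in a row. Its computed substitution is the composition of the unifiers from rules 2 and~3.
\end{defn}

\section{Linked Structural Resolution}\label{sec:main}

We first describe infinite proofs by graphs of clauses. We then define the calculus and prove the three theorems. Throughout, $P$ is a program and $G$ is a goal.

\subsection{Declarative Semantics}

\begin{defn}[Derivation Graph]
A \emph{derivation graph} $\Gamma$ for $G$ has a root labelled by $G$ and other nodes labelled by clauses of $P$, with all labels renamed apart. The occurrences of atoms in labels are called \emph{ports}, and those in $G$ count as body ports. From each body port there is exactly one \emph{link}, which leads to a non-root node whose head has the same predicate. Every node is reachable from the root.

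The two ports of a link $e$ are its body port $A_e$ and the head $H_e$ of its target. We put
\[E(\Gamma)=\{A_e=H_e\mid e\text{ is a link of }\Gamma\}.\]
\end{defn}

\begin{defn}[Folding, Unfolding]
A graph $\Gamma'$ \emph{folds onto} $\Gamma$ if there is a map $h$ from nodes to nodes that preserves the root, preserves labels up to renaming, and sends the target of the $i$th link of $u$ to the target of the $i$th link of $h(u)$.

The \emph{unfolding} $\Gamma^\infty$ is the tree whose nodes are the finite paths of links from the root of $\Gamma$. The empty path is labelled by $G$, and any other path by a fresh copy of the label of its last node. The links of a path lead to its extensions by one link. We call $\Gamma$ \emph{valid} if $E(\Gamma^\infty)$ has a unifier.
\end{defn}

Clearly $\Gamma^\infty$ folds onto $\Gamma$. If $\Gamma'$ folds onto $\Gamma$, the two graphs have the same unfolding up to renaming. A unifier of $E(\Gamma)$ yields one of $E(\Gamma^\infty)$ by giving all copies of a variable the same value. In general, however, a unifier of $E(\Gamma^\infty)$ gives these copies different values.

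\begin{prop}\label{prop:model}
A ground instance of $G$ has all its atoms in $\gfp$ if and only if it equals $G\delta$ for some derivation graph $\Gamma$ and some unifier $\delta$ of $E(\Gamma^\infty)$.
\end{prop}
\begin{proof}
Given $\delta$, instantiate it further so that it is ground on all labels, and let $I$ consist of the $\delta$-instances of the heads in $\Gamma^\infty$. The $\delta$-instance of each body port lies in $I$. Hence $I\subseteq T'_P(I)$, and $I$ contains the atoms of $G\delta$.

Conversely, each atom of $\gfp$ is the head of a ground clause instance whose body lies in $\gfp$. Choosing such instances from the goal downwards gives a tree-shaped derivation graph and a unifier of its equations.
\end{proof}

\begin{defn}[Finite-Control Answer]
An instance $G\delta$ is a \emph{finite-control answer} to $G$ if $\delta$ unifies $E(\Gamma^\infty)$ for some \emph{finite} derivation graph $\Gamma$ for $G$.
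\end{defn}

Such an answer has a proof in which the clauses form a regular tree. The atoms of the proof are unrestricted.

\subsection{Operational Semantics}

The test follows a position through the graph. The position moves across links, and from one occurrence of a variable to another.

\begin{defn}[Thread]\label{def:thread}
A \emph{crossing} is a triple $(e,d,\pi)$, where $e$ is a link, $d\in\{\dn,\up\}$, and $\pi$ is a word. If $d=\dn$, it \emph{departs} from $A_e$ and \emph{arrives} at $H_e$. If $d=\up$, it departs from $H_e$ and arrives at $A_e$. There is a \emph{step}
\[(e,d,\alpha\gamma)\longrightarrow(e',d',\beta\gamma)\]
if some variable occurs at $\alpha$ in the arrival port of the first crossing and at $\beta$ in the departure port of the second, and the following conditions hold.
\begin{enumerate}
\item[(T1)] The two occurrences are different, that is, they differ in port or in position.
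\item[(T2)] If $d=\dn$ and $d'=\up$, then $e'=e$, and it is not the case that $A_e|_\alpha$ and $A_e|_\beta$ both exist and are equal.
\end{enumerate}
A step with $d=\dn$ and $d'=\up$ is a \emph{bounce}. A \emph{thread} is a non-empty finite sequence of crossings joined by steps.
\end{defn}

\begin{defn}[Clash]
A thread \emph{starts at} the symbol $f$ if the departure port of its first crossing has $f$ at the word of that crossing. It \emph{ends at} $g$ if the arrival port of its last crossing has $g$ at the word of that crossing. A \emph{clash} is a thread that starts and ends at different symbols. A graph with no clash is \emph{clash-free}.
\end{defn}

\begin{rmk}
Since labels are renamed apart, the two occurrences in a step lie in the same node. Reading a thread backwards and exchanging $\dn$ with $\up$ gives a thread, its \emph{reverse}. All words in a clash are non-empty, because a crossing with the empty word takes part in no step and its two ports have the same predicate.
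\end{rmk}

\begin{defn}[Linked Structural Resolution]
A derivation builds a graph alongside its goals, beginning with a root labelled by $G$. Each atom of the current goal stems from a body port that has no link yet. There are four rules.
\begin{enumerate}
\item Rewriting reduction acts as in Definition~\ref{def:cos}. It also creates a node $v$ labelled by the renamed, uninstantiated clause, and links the port of $A_k$ to $v$. The new atoms stem from the body ports of $v$, and the ancestor $A_k$ in $S'$ is tagged with $v$.
\item Substitution reduction acts as in Definition~\ref{def:cos}.
\item Loop detection acts as in Definition~\ref{def:cos}. It also links the port of $A_k$ to the tag of $B$.
\item (Linking) If some $B\in S_k$ has the same predicate as $A_k$, delete $(A_k,S_k)$ and link the port of $A_k$ to the tag of $B$. No substitution is applied.
\end{enumerate}
Unifiers are never applied to the labels of the graph.
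\end{defn}

\begin{defn}[Linked Refutation, Computed Answer]
A \emph{linked refutation} of $G$ is a finite sequence of these steps that reaches the empty goal, never uses rule~2 twice in a row, and builds a clash-free graph $\Gamma$. Its \emph{computed answer} is $G\tau$, where $\tau$ is an mgu of $E(\Gamma^\infty)$.
\end{defn}

The existence of $\tau$ is part of Theorem~\ref{thm:sound}. The answer may be irrational. The graph $\Gamma$ is its finite presentation, and Theorem~\ref{thm:sound} shows how to expand it without further search.

\begin{prop}\label{prop:poly}
Whether a finite derivation graph for a finite goal is clash-free can be decided in time polynomial in the size of the graph and its labels.
\end{prop}

The proof is in Appendix~\ref{app}.

\begin{exmp}\label{ex:from}
Take clause~\eqref{eq:from} and the goal $\leftarrow\sy{from}(0,Z)$. Rules 2 and 1 produce the atom $\sy{from}(s(0),Y')$ with ancestor $\sy{from}(0,\sy{cons}(0,Y'))$. These do not unify, but rule~4 applies. The graph has one clause node, entered by a link from the root and by a link from itself.

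A thread that starts at $0$ or $s$ travels down through first arguments, where the head has no symbol. It may bounce into the second argument. After that it can only travel up through second arguments, where the body ports have no symbol. So it never ends at a symbol. A clash would have $0$ or $s$ at one of its ends, so by reversal there is none. The computed answer is
\[\sy{from}(0,\sy{cons}(0,\sy{cons}(s(0),\sy{cons}(s(s(0)),\ldots)))).\]
Without (T1) and (T2), a thread could carry $0$ down to $X$ and straight back up the other link to~$s$. This is the conflict that makes unification fail.
\end{exmp}

\subsection{Soundness Proof}

The proof has two parts. A clash in $\Gamma^\infty$ would give one in $\Gamma$ (Lemma~\ref{lem:fold}). In a tree, clashes are the only obstacle to solving the equations (Lemma~\ref{lem:solve}). Lemmas~\ref{lem:symbol} and~\ref{lem:cos} show in addition that co-S-refutations pass the test.

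\begin{lem}[Symbol Preservation]\label{lem:symbol}
Let a thread start at $f$, and let $\delta$ unify the equations of the links it uses. Then for each of its crossings $(e,d,\pi)$, the tree $A_e\delta=H_e\delta$ has $f$ at $\pi$. In particular, if $E(\Gamma)$ has a unifier then $\Gamma$ is clash-free.
\end{lem}
\begin{proof}
The claim holds for the first crossing. In a step through a variable $X$ we have $(A_e\delta)|_\alpha=X\delta=(A_{e'}\delta)|_\beta$. So if $A_e\delta$ has $f$ at $\alpha\gamma$, then $A_{e'}\delta$ has $f$ at $\beta\gamma$.
\end{proof}

\begin{lem}[Clash Preservation]\label{lem:fold}
If $\Gamma'$ folds onto $\Gamma$, then each thread of $\Gamma'$ maps to a thread of $\Gamma$, and each clash maps to a clash.
\end{lem}
\begin{proof}
Replace each link by its image. The folding copies each label faithfully, so it preserves symbols, different occurrences within one node, and the condition on $A_e$ in (T2). Equal links have equal images.
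\end{proof}

\begin{lem}[Solution]\label{lem:solve}
If $\Gamma^\infty$ is clash-free, then $E(\Gamma^\infty)$ has an mgu $\tau$. If moreover $E_1\subseteq E_2\subseteq\cdots$ are finite sets with union $E(\Gamma^\infty)$ and $\theta_n$ is an mgu of $E_n$, then the goals $G\theta_n$ converge to $G\tau$.
\end{lem}
\begin{proof}
In $\Gamma^\infty$ each port belongs to exactly one link. A \emph{cell} is a pair $(e,\pi)$ of a link and a word. It is \emph{marked} $f$ if a port of $e$ has the symbol $f$ at $\pi$. Cells $(e,\alpha\gamma)$ and $(e',\beta\gamma)$ are \emph{adjacent} if some variable occurs at $\alpha$ in a port of $e$ and at $\beta$ in a port of $e'$. Write $[e,\pi]$ for the class of $(e,\pi)$ under the equivalence generated by adjacency. Since variables are leaves, we have the following.
\begin{quote}
$(*)$ A port has a variable at no more than one prefix of $\pi$, and if it has one, it has no symbol at $\pi$.
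\end{quote}

\emph{Each class has at most one mark.} Otherwise choose a shortest chain $k_1,\ldots,k_n$ of successively adjacent cells with $k_1$ marked $f$ and $k_n$ marked $g\ne f$. Fix witnesses for the marks and adjacencies. Among the ports of the link of $k_j$, let $a_j$ be the one witnessing adjacency to $k_{j-1}$, or the mark $f$ if $j=1$. Let $b_j$ be the one witnessing adjacency to $k_{j+1}$, or the mark $g$ if $j=n$.

We have $a_j\neq b_j$. If $n=1$, this follows from $f\ne g$. If $n>1$ and $j\in\{1,n\}$, it follows from~$(*)$. If $1<j<n$ and $a_j=b_j$, then by $(*)$ both adjacencies use the same variable and the same suffix~$\gamma$. Then $k_{j-1}$ is adjacent to $k_{j+1}$, and the chain is not shortest. So each $k_j$ can be read as a crossing from $a_j$ to $b_j$.

Consecutive crossings satisfy (T1), since otherwise $k_j=k_{j+1}$. For (T2), suppose $k_j$ is downward and $k_{j+1}$ is upward. A head belongs to only one link, so $k_j=(e,\alpha\gamma)$ and $k_{j+1}=(e,\beta\gamma)$ for the same $e$, and $a_j=A_e$. Suppose that $A_e|_\alpha$ and $A_e|_\beta$ exist and are equal.
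\begin{itemize}
\item If $j=1$, then $A_e$ has $f$ at $\alpha\gamma$ and hence at $\beta\gamma$. So $k_2$ is marked $f$.
\item If $j>1$, then $A_e$ has a variable $Y$ at a prefix of $\alpha\gamma$. As $\alpha$ is a position of $A_e$, this prefix has the form $\alpha\alpha'$. Then $Y$ also occurs at $\beta\alpha'$, so $k_{j-1}$ is adjacent to $k_{j+1}$.
\end{itemize}
In both cases $k_j$ could be dropped. So (T2) holds and the chain is a clash, a contradiction.

\emph{Construction of $\tau$.} Appending a letter to both words preserves adjacency. So for a class $K=[e,\pi]$, the class $Ki=[e,\pi i]$ is well defined. Define trees co-recursively by
\[t(K)=\begin{cases}f(t(K1),\ldots,t(Km))&\text{if $K$ has a mark $f$, of arity $m$},\\ z_K&\text{if $K$ has no mark},\end{cases}\]
where the $z_K$ are distinct fresh variables. If $X$ occurs at $\alpha$ in a port of $e$, put $X\tau=t([e,\alpha])$. By adjacency this does not depend on the occurrence.

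Let $a$ be a port of $e$. By induction on the positions $\pi$ of $a$, we have $t([e,\varepsilon])|_\pi=t([e,\pi])$. Where $a$ has a symbol, this subtree has the same root. Where $a$ has a variable $X$, it is $X\tau$. Hence $a\tau=t([e,\varepsilon])$ for both ports of $e$, and $\tau$ is a unifier.

\emph{The unifier is most general.} Let $\delta$ be any unifier. Call $(e,\pi)$ \emph{live} if $\pi$ is a position of $A_e\delta$, and then call $(A_e\delta)|_\pi$ its \emph{value}. A cell adjacent to a live cell is live and has the same value, so both notions apply to classes. If a live class $K$ is marked $f$, of arity $m$, then $K1,\ldots,Km$ are live, and the value of $K$ is $f$ applied to their values. Let $\eta$ send $z_K$ to the value of $K$ for each live unmarked $K$. By induction on depth, $t(K)\eta$ is the value of $K$ for every live $K$. So $X\tau\eta=X\delta$ for each variable $X$ of $\Gamma^\infty$.

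\emph{Convergence.} For large $n$, the set $E_n$ contains the equations of the links leaving the root. Our construction, restricted to the links of $E_n$, gives an mgu $\tau_n$ of $E_n$. The goals $G\tau_n$ and $G\theta_n$ are instances of each other, hence variants. Down to depth $d$, the goal $G\tau$ is determined by finitely many cells, through the marks of their classes and the equivalences among them. Each of these marks and equivalences is witnessed by a finite chain, so it holds for $E_n$ once $n$ is large. Conversely, every mark or equivalence for $E_n$ holds for $E(\Gamma^\infty)$. So for large $n$ the goals $G\tau_n$ and $G\tau$ agree down to depth $d$, up to renaming.
\end{proof}

\begin{lem}[Refutation Preservation]\label{lem:cos}
Let a co-S-refutation of $G$ have computed substitution $\sigma$ and build the graph $\Gamma$. Then $E(\Gamma)$ has a unifier $\delta$ with $G\delta=G\sigma$.
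\end{lem}
\begin{proof}
We use the device of~\cite{Li}. The \emph{final form} of an atom at some stage is its instance under all unifiers computed by rules 2 and 3 from that stage on. It does not change while the atom is carried along in the goal or in an ancestor set.

Let $\delta$ be $\sigma$ on the variables of $G$. For a node created by rewriting with matcher $\theta$, let $\delta$ be $\theta\rho$ on the variables of its label, where $\rho$ is the composition of the later unifiers. The $\delta$-instance of a body port is then the final form of the atom that stems from it. The $\delta$-instance of a head is the final form of the atom rewritten at that node. So $\delta$ solves the equations of links made by rule~1. It also solves those made by rule~3, since that rule gives $A_k$ and $B$ the same final form.
\end{proof}

\begin{thm}[Soundness]\label{thm:sound}
Let $P$ be any program and $G$ any goal.
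\begin{enumerate}[(a)]
\item Every linked refutation of $G$ has a computed answer $G\tau$, and every ground instance of $G\tau$ has all its atoms in $\gfp$.
\item Following the graph of the refutation breadth first gives a fair SLD-derivation from $G$, without occurs check, whose partial answers converge to $G\tau$. If this derivation is finite, its answer is a variant of $G\tau$.
\item Every co-S-refutation of $G$ is a linked refutation. If its computed substitution is $\sigma$, then $G\sigma$ is an instance of its computed answer $G\tau$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The graph $\Gamma$ of the refutation is clash-free, so $\Gamma^\infty$ is clash-free by Lemma~\ref{lem:fold}. Lemma~\ref{lem:solve} gives $\tau$. Every $\tau\eta$ is again a unifier, so Proposition~\ref{prop:model} applies.

(b) List the links $e_1,e_2,\ldots$ of $\Gamma^\infty$ breadth first. At step $n$, resolve the current instance of $A_{e_n}$ with the clause at the target of $e_n$. The step succeeds because the first $n$ equations are solvable, and the composition of the first $n$ mgus is an mgu of these equations. Every atom is eventually selected, and the rest follows from Lemma~\ref{lem:solve}.

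(c) By Lemmas~\ref{lem:cos} and~\ref{lem:symbol} the graph is clash-free. The unifier of Lemma~\ref{lem:cos} yields a unifier of $E(\Gamma^\infty)$ that sends $G$ to $G\sigma$, and $\tau$ is most general.
\end{proof}

Parts (a) and (c) give the soundness theorem of~\cite{Li}, and Example~\ref{ex:from} shows that the extension is strict. Answers also improve on goals that co-S-resolution already refutes. For the clause $p(f(X,Y))\leftarrow p(Y)$ and the goal $\leftarrow p(Z)$, the shortest co-S-refutation gives $p(f(X,f(X,\ldots)))$. Its computed answer as a linked refutation is $p(f(X_1,f(X_2,\ldots)))$, with distinct variables.

The productivity argument of~\cite{KL} now applies to irrational answers as well. A program is \emph{universal} if each body variable of a clause occurs in its head. It is \emph{observationally productive} if no finite goal has an infinite sequence of rewriting reductions.

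\begin{cor}[Productivity]
Let $P$ be universal and observationally productive. If a linked refutation of $G$ uses rule~3 or rule~4, then its computed answer contains an infinite term.
\end{cor}
\begin{proof}
The graph has a cycle, so its unfolding has an infinite branch $e_1,e_2,\ldots$. The head $H_{e_j}$ matches $A_{e_j}\tau$. By universality, this rewriting step produces the $\tau$-instance of the body, which contains $A_{e_{j+1}}\tau$. So $G\tau$ has an infinite sequence of rewriting reductions, and it cannot be finite.
\end{proof}

\begin{rmk}
The test also accepts loops closed by subsumption. Suppose $A_e$ is an instance of $H_e$ for every link $e$. Then (T2) forbids all bounces. A clash cannot begin with an upward crossing, since $A_e$ would have the starting symbol at the same position, and the thread would end there. By reversal it cannot finish with a downward crossing. So it would contain a bounce, and hence there is no clash.
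\end{rmk}

\subsection{Completeness Proof}

We show that every finite clash-free graph is found by the calculus, up to unfolding. We then give two conditions under which every finite valid graph can be made clash-free.

\begin{lem}[Realisation]\label{lem:real}
For every finite clash-free derivation graph $\Gamma$ for $G$, some linked refutation of $G$ builds a graph with the same unfolding as $\Gamma$.
\end{lem}
\begin{proof}
Let the nodes of $\Gamma'$ be the paths from the root of $\Gamma$ that visit no node twice, labelled as in $\Gamma^\infty$. Let such a path $w$ end in $u$, and let $e$ lead from $u$ to $v$. If $v$ is not on $w$, the corresponding link of $w$ leads \emph{forward} to $we$. Otherwise it leads \emph{back} to the prefix of $w$ that ends in $v$. The graph $\Gamma'$ is finite and folds onto $\Gamma$, so it is clash-free and has the same unfolding.

By Lemmas~\ref{lem:fold} and~\ref{lem:solve}, $E(\Gamma^\infty)$ has a unifier $\delta$. We build $\Gamma'$ from the root downwards. We maintain a substitution $\eta$ that sends each current atom to the $\delta$-instance of its port in $\Gamma^\infty$. Initially $\eta=\delta$. Back links are made by rule~4, which preserves the invariant.

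For a forward link, let $A$ be the current atom and $H$ the head at the target. Then $A\eta=H\delta$. Whenever we take a fresh copy of the target clause, we extend $\eta$ to its variables as $\delta$ prescribes. In this way $\eta$ unifies $A$ with the copy of $H$. If $A$ is not an instance of $H$, apply rule~2 with an idempotent mgu $\theta$. Since $\theta\eta=\eta$, the invariant is kept, and the selected atom becomes an instance of $H$. Now apply rule~1 with a fresh copy of the clause and its matcher $\mu$. On the variables of this copy $\mu\eta$ agrees with $\eta$, so the invariant holds for the new atoms.

Each use of rule~2 is followed by rule~1, and the goal is empty once all links have been made.
\end{proof}

\begin{lem}[Lifting]\label{lem:lift}
In a valid graph, every clash contains a bounce.
\end{lem}
\begin{proof}
A clash without a bounce consists of upward crossings of links $e_1,\ldots,e_a$ followed by downward crossings of links $e_{a+1},\ldots,e_n$, where either part may be empty. The sequences $e_a\cdots e_1$ and $e_{a+1}\cdots e_n$ are paths from a common node $v$. Choose a copy of $v$ in the unfolding and follow both paths from it. This gives a clash in the unfolding, contrary to validity and Lemma~\ref{lem:symbol}.
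\end{proof}

\begin{defn}[Input-Linear, Body-Linear]
A \emph{moding} divides the argument positions of each predicate into inputs and outputs. The pair $(P,G)$ is \emph{input-linear} if, for some moding,
\begin{enumerate}
\item[(I1)] no variable occurs twice within the input arguments of a head, and
\item[(I2)] each output argument of a body atom or of an atom of $G$ is a variable, all of whose other occurrences in that clause or goal lie in output arguments of the head.
\end{enumerate}
The pair is \emph{body-linear} if $G$ is finite and no variable occurs twice in $G$ or twice in the body of a clause.
\end{defn}

If no head repeats a variable, then $(P,G)$ is input-linear for every goal $G$, with all positions taken as inputs. Example~\ref{ex:from} is both input-linear and body-linear.

\begin{lem}\label{lem:input}
If $(P,G)$ is input-linear, every valid derivation graph for $G$ is clash-free.
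\end{lem}
\begin{proof}
Call a crossing an \emph{output crossing} if its word begins with an output position. By (I2), an upward output crossing arrives in an argument that is a variable, so it is not the last crossing of a clash. By (I2) and (T1), the next crossing is again an upward output crossing. So a clash contains no upward output crossing and, by reversal, no downward one. A bounce in a clash would therefore join two occurrences of a variable in the inputs of a head, contrary to (I1). Now apply Lemma~\ref{lem:lift}.
\end{proof}

In the body-linear case a valid graph may have a clash, because the two halves of the clash may come from incompatible paths of the unfolding. We show that a finite amount of history is enough to separate them.

\begin{lem}\label{lem:body}
If $(P,G)$ is body-linear and $\Gamma$ is a finite valid derivation graph for $G$, then some finite clash-free graph folds onto $\Gamma$.
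\end{lem}
\begin{proof}
\emph{Critical crossings.} Define a partial map $F$ on the downward crossings of $\Gamma$ and on pairs $(X,\gamma)$ of a variable and a word:
\begin{align*}
F(e,\dn,\alpha\gamma)&=(X,\gamma)&&\text{if $H_e$ has the variable $X$ at $\alpha$},\\
F(X,\gamma)&=(e,\dn,\beta\gamma)&&\text{if $A_e$ has the variable $X$ at $\beta$}.
\end{align*}
The second line is unambiguous by body-linearity. A step between downward crossings is exactly an application of $F^2$. A \emph{seed} is a crossing $s=(e,\dn,\pi)$ such that $A_e$ has a symbol $f_s$ at $\pi$. There are finitely many seeds. Let $O_1,\ldots,O_k$ be their orbits under $F$, and let $R$ be the union of these orbits. A crossing $c\in R$ is \emph{critical} if $F(c)$ is defined and equals $F(c')$ for some other $c'\in R$.

There are at most $2k$ critical crossings. To see this, let $O_i'$ be the longest initial segment of $O_i$ that has no repetition and avoids $O_1\cup\cdots\cup O_{i-1}$. These segments partition $R$. Let $L$ consist of the last elements of the non-empty finite segments. Outside $L$, the map $F$ sends each element to the next one in its segment, so $F$ is injective on $R\setminus L$. A critical crossing therefore lies in $L$, or is the only element of $R\setminus L$ that shares its image with some given element of $L$.

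\emph{Recording history.} For a seed $s$ and a critical crossing $c$, let $W(s,c)$ be the set of sequences of links of the downward threads from $s$ to $c$. Since $F$ is a function, this set is empty, a singleton, or of the form $xy^*$. In particular it is regular. So there is a complete deterministic finite automaton, reading sequences of links, whose state after $w$ determines for all $s$ and $c$ whether $w$ has a suffix in $W(s,c)$.

Let $\Gamma'$ be the reachable part of the product of $\Gamma$ with this automaton. Its nodes are pairs $(u,q)$, and a link $e$ from $u$ to $v$ gives a link from $(u,q)$ to $(v,q\cdot e)$. The graph $\Gamma'$ is finite and folds onto $\Gamma$, so it is valid.

\emph{The product is clash-free.} Suppose that $\Gamma'$ has a clash. By Lemma~\ref{lem:lift} it has a bounce. No step leads from an upward to a downward crossing, since that needs two body occurrences of a variable. So the clash is a downward thread followed by the reverse of a downward thread. By (T2), these two downward threads finish on the same link of $\Gamma'$. Their images in $\Gamma$ run from seeds $s,s'$ with $f_s\ne f_{s'}$ to crossings
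\[c=(e,\dn,\alpha\gamma),\qquad c'=(e,\dn,\beta\gamma),\]
where $H_e$ has the same variable $X$ at $\alpha$ and at $\beta\ne\alpha$. Thus $c$ and $c'$ are critical.

Extend the two threads backwards to paths from the root of $\Gamma'$, and let $w,w'$ be the images of these paths in $\Gamma$. Then $w$ has a suffix in $W(s,c)$, and $w'$ has a suffix in $W(s',c')$. Both lead to the same state of the automaton, so $w$ has a suffix in $W(s',c')$ too.

Copy the threads given by these two suffixes of $w$ into $\Gamma^\infty$, so that both finish on the link entering the node $w$. Let $\delta$ unify $E(\Gamma^\infty)$. By Lemma~\ref{lem:symbol}, the $\delta$-instance of the head at $w$ has $f_s$ at $\alpha\gamma$ and $f_{s'}$ at $\beta\gamma$. But its subtrees at $\alpha$ and $\beta$ are equal, since both are the value of the same copy of $X$. This contradicts $f_s\neq f_{s'}$.
\end{proof}

\begin{thm}[Completeness]\label{thm:complete}
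An instance $G\delta$ of $G$ is an instance of the computed answer of some linked refutation of $G$ in each of the following cases:
\begin{enumerate}[(a)]
\item $G\delta$ is ground and its atoms lie in the regular semantics of $P$;
\item $G\delta$ is a finite-control answer and $(P,G)$ is input-linear;
\item $G\delta$ is a finite-control answer and $(P,G)$ is body-linear.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:real}, it suffices to find a finite clash-free $\Gamma$ and a unifier of $E(\Gamma^\infty)$ that sends $G$ to $G\delta$. In cases (b) and (c) these come from Lemmas~\ref{lem:input} and~\ref{lem:body}.

In case (a), take a finite $I\subseteq T'_P(I)$ containing the atoms of $G\delta$. For each $A\in I$ choose a ground clause instance with head $A$ and body in $I$, and make a node labelled by that clause. Link each body port, including those of $G$, to the node of its ground instance, and keep the reachable nodes. The chosen instances give a unifier of $E(\Gamma)$, so Lemma~\ref{lem:symbol} applies.
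\end{proof}

Case (a) corresponds to the completeness theorem of~\cite{DAZ}, and cases (b) and (c) go beyond it. Some restriction is unavoidable. In particular, the linearity of the goal cannot be dropped from~(c), whichever effective calculus is used.

\begin{prop}\label{prop:limit}
Consider programs consisting of one clause $p(t)\leftarrow p(t')$ with no repeated variable in $t'$, and finite goals $\leftarrow p(g)$. No semi-decision procedure succeeds whenever the goal has a finite-control answer and only when it has an instance in $\gfp$.
\end{prop}
\begin{proof}
Devienne, Leb\`egue and Routier~\cite{DLR} proved that for such clauses and goals it is undecidable, with or without occurs check, whether the SLD-derivation is finite. Here all derivation graphs have the same unfolding as the graph $\Gamma$ with one clause node. By Proposition~\ref{prop:model}, the procedure would succeed exactly when $\Gamma$ is valid. If $\Gamma$ is valid, the derivation is infinite. If not, $\Gamma^\infty$ has a clash by Lemma~\ref{lem:solve}. The finitely many equations of this clash are unsolvable by Lemma~\ref{lem:symbol}, so the derivation fails. Running the procedure alongside the derivation would therefore decide whether the derivation is finite.
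\end{proof}

\subsection{Range of Computed Answers}

The test also accepts many graphs outside the two linear classes, including graphs that feed outputs back into inputs. We give a criterion and then use it to determine which trees are answers.

Fix a moding. Inputs of heads and outputs of body ports are \emph{receiving} arguments. The other arguments are \emph{supplying}. A \emph{sorting} of a graph assigns a sort to each function symbol and variable, and a sort $s\cdot i$ to each sort $s$ and positive integer $i$. The sort of a term is that of its root. We require that in the labels the $i$th argument of a subterm of sort $s$ has sort $s\cdot i$, and that corresponding arguments of the two ports of a link have the same sort.

\begin{lem}[Data Flow]\label{lem:flow}
Let $\Gamma$ have a moding and a sorting. Suppose that each variable occurs at most once in receiving arguments, and that each function symbol occurring in a receiving argument is the only symbol of its sort. Then $\Gamma$ is clash-free.
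\end{lem}
\begin{proof}
Extend $s\cdot i$ to words letter by letter. Give the crossing $(e,d,i\pi)$ the sort $s\cdot\pi$, where $s$ is the sort of the $i$th argument of the ports of $e$. If $i\pi$ is a position of one of these ports, this is the sort of the subterm there. In a step through a variable of sort $s'$ with suffix $\gamma$, both crossings have sort $s'\cdot\gamma$. So the two symbols at the ends of a clash have the same sort. As they differ, neither lies in a receiving argument.

The first crossing of a clash therefore departs from a supplying argument. Any such crossing arrives in a receiving argument. By (T1), the next crossing departs from another occurrence of the variable found there, and that occurrence is supplying. By induction the last crossing arrives in a receiving argument, a contradiction.
\end{proof}

\begin{exmp}
Consider the goal $\leftarrow\sy{alt}(A),\sy{zip}(A,F,F)$ and the program
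\begin{align*}
\sy{alt}(\sy{cons}(1,\sy{cons}(0,X)))&\leftarrow\sy{alt}(X)\\
\sy{zip}(\sy{cons}(B,X),Y,\sy{cons}(B,Z))&\leftarrow\sy{zip}(Y,X,Z).
\end{align*}
Take the graph with one node per clause, the sorts bit and stream, and the last argument of each predicate as its only output. Lemma~\ref{lem:flow} applies. The computed answer binds $F$ to the paperfolding sequence $1,1,0,1,1,0,0,1,\ldots$, which is not ultimately periodic.
\end{exmp}

A ground tree over a finite signature is \emph{computable} if an algorithm returns its symbol at any given position of the tree.

\begin{thm}[Computable Trees]\label{thm:computable}
\leavevmode
\begin{enumerate}[(a)]
\item Every ground computed answer of a linked refutation is computable.
\item For every computable ground tree $t$ over a finite signature $\Sigma$, there is a program $P$ of three clauses, with one function symbol outside $\Sigma$, such that $\leftarrow\sy{ans}(X)$ has a linked refutation with computed answer $\sy{ans}(t)$. Moreover, $\sy{ans}(t)$ is the only atom with predicate $\sy{ans}$ in $\gfp$.
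\end{enumerate}
\end{thm}
\begin{proof}
(a) Run the derivation of Theorem~\ref{thm:sound}(b) until a partial answer has a symbol at the required position. This happens by convergence. The symbol is correct because $G\tau$ is an instance of every partial answer.

(b) We simulate a machine with two stacks. One stack will be a node of the unfolding, and the other a position in a term.

\emph{The machine.} A configuration $(q,w,\kappa)$ consists of a state $q\in\{1,\ldots,N\}$, a control stack $w\in\{0,1\}^*$, and a work stack $\kappa$. Each state is either \emph{idle} or \emph{busy}. In an idle state $\kappa=\varepsilon$. In a busy state $\kappa\in\{1,2\}^*3$, so $3$ marks the bottom. Each state $q$ has one of the following instructions. The last column is used below.
\[
\begin{array}{lll}
\text{instruction}&\text{effect}&\text{atoms }D_q\\ \hline
\mathrm{push}(j;q')&(q,w,\kappa)\to(q',w,j\kappa)&\sy{eq}(V_{q'},c(Z_1,Z_2,Z_3))\\
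\mathrm{pop}(q_1,q_2,q_3)&(q,w,j\kappa)\to(q_j,w,\kappa)&\sy{eq}(c(V_{q_1},V_{q_2},V_{q_3}),V_q)\\
\mathrm{call}(a;q')&(q,w,\kappa)\to(q',wa,\kappa)&\sy{eq}(U^a_{q'},V_q)\\
\mathrm{return}(q_0,q_1)&(q,wa,\kappa)\to(q_a,w,\kappa)&\sy{eq}(V_{q_0},U^0_q),\ \sy{eq}(V_{q_1},U^1_q)\\
\mathrm{emit}(f;q_1,\ldots,q_n)&\text{output }f&\sy{eq}(f(V_{q_1},\ldots,V_{q_n}),V_q)
\end{array}
\]
In push, $q'$ is busy, and $j=3$ exactly when $q$ is idle. In pop, $q,q_1,q_2$ are busy and $q_3$ is idle. Call and return preserve the kind of the state. In emit, $f\in\Sigma$ has arity $n$ and all the states are idle. The machine then outputs a node $f$, whose $i$th subtree is generated from $(q_i,w,\varepsilon)$. The machine starts in $(1,\varepsilon,\varepsilon)$, and state $1$ is idle.

Some such machine generates $t$. The two stacks simulate a Turing tape in the usual way, with letters coded by binary blocks and an end marker placed at the bottom of the control stack. The tape holds the current position $\pi$ of $t$. The machine computes the symbol $f$ at $\pi$ and keeps it in its finite state. It moves the whole tape to the control stack, which empties the work stack, and emits $f$. In the $i$th continuation it pushes $3$, replaces $\pi$ by $\pi i$, and repeats. It never returns on an empty control stack.

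\emph{The program.} Let $c\notin\Sigma$ be a ternary symbol. In the atom for push, $Z_j$ stands for $V_q$, and the other two arguments of $c$ are fresh variables. The clauses are
\begin{align*}
\sy{ans}(V_1)&\leftarrow m(V_1,\ldots,V_N)\\
m(V_1,\ldots,V_N)&\leftarrow m(U^0_1,\ldots,U^0_N),\ m(U^1_1,\ldots,U^1_N),\ D_1,\ldots,D_N\\
\sy{eq}(Y,Y)&\leftarrow
\end{align*}
Let $\Gamma$ have one node for the first clause, one node with two links to itself for the second, and a separate node for the third clause below each $\sy{eq}$ atom.

\emph{The graph is clash-free.} The inputs are the first argument of $\sy{eq}$ and those arguments $q$ of $m$ for which $q$ is a return state. All other arguments are outputs. In the second clause, the receiving occurrences of $V_q$ and $U^a_q$ are as follows.
\begin{itemize}
\item If $q$ is a return state, $V_q$ is received only in the head, and $U^a_q$ only in $D_q$.
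\item Otherwise, $V_q$ is received only in $D_q$, and $U^a_q$ only in its body atom with predicate $m$.
\end{itemize}
Every other variable of $\Gamma$ also has at most one receiving occurrence. The only function symbol in a receiving argument is $c$.

The sorts are idle and busy, with $\text{busy}\cdot1=\text{busy}\cdot2=\text{busy}$ and $s\cdot i=\text{idle}$ in all other cases. The symbol $c$ is busy, and the symbols of $\Sigma$ are idle. The variables $V_q$ and $U^a_q$ have the sort of $q$, and each fresh variable under $c$ has the sort its position requires. The two arguments of each $\sy{eq}$ atom then have the same sort, which we give to $Y$ in the node below it. The goal variable is idle. This is a sorting, so $\Gamma$ is clash-free by Lemma~\ref{lem:flow}. Lemma~\ref{lem:real} gives a linked refutation with the same unfolding.

\emph{The answer is $t$.} Let $\delta$ be any unifier of $E(\Gamma^\infty)$. The copies of the second clause in $\Gamma^\infty$ are indexed by $w\in\{0,1\}^*$. Let $v(q,w)$ be the value under $\delta$ of $V_q$ in copy $w$. Then $U^a_q$ has the value $v(q,wa)$ in copy $w$, and the two arguments of each $\sy{eq}$ atom have equal values.

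Define the value of a configuration $(q,w,\kappa)$ as $v(q,w)|_\kappa$, when this subtree exists. The initial configuration has the value $X\delta$. For push, pop, call and return, the atoms $D_q$ give respectively
\[v(q',w)|_j=v(q,w),\quad v(q,w)|_j=v(q_j,w),\quad v(q,w)=v(q',wa),\quad v(q,wa)=v(q_a,w).\]
So these instructions keep the value defined and unchanged. For emit we get
\[v(q,w)=f(v(q_1,w),\ldots,v(q_n,w)).\]
By induction on positions, $X\delta$ is the tree generated by the machine, namely $t$. In particular, the computed answer is $\sy{ans}(t)$.

Finally, each predicate has a single clause, so all derivation graphs for the goal have the unfolding $\Gamma^\infty$. By Proposition~\ref{prop:model}, $\sy{ans}(t)$ is the only atom with predicate $\sy{ans}$ in $\gfp$.
\end{proof}

If $t$ is irrational, this goal has neither a co-S-refutation nor a co-SLD refutation, since those calculi are sound and their answers have rational ground instances.

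\section{Related Work and Conclusion}\label{sec:related}

The closest results are the soundness theorem of~\cite{Li}, the completeness theorem of~\cite{DAZ}, and the productivity result of~\cite{KL}. All three close loops by unification. Theorem~\ref{thm:sound}(b) needs neither of the restrictions on programs made in~\cite{KL}. It concerns derivations without occurs check, however, and we do not claim that they always pass that check. Structural resolution can also produce partial approximations of irrational answers lazily~\cite{FAK}. A linked refutation adds a finite certificate that a fair derivation will never fail.

Co-recursive resolution~\cite{FKSP} and co-inductive uniform proofs~\cite{BKL,KRB} go beyond unification by proving generalised lemmas. Their lemmas may contain implications, and we do not claim to subsume them. On the other hand, the witnesses in~\cite{BKL} are guarded fixed point terms. These denote an effectively enumerable family of computable trees, which by diagonalisation cannot contain all the answers of Theorem~\ref{thm:computable}.

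Infinite unification problems also arise in termination analysis. For a single binary clause, finiteness of the derivation is decidable when the goal or the head is linear~\cite{Devienne,DLR2}, and undecidable in general~\cite{DLR}. Our two linearity conditions are in the same spirit, but they allow any finite graph of clauses with any number of body atoms. Other sufficient conditions for non-termination use neutral arguments~\cite{PM} or patterns~\cite{Payet}. They certify an infinite derivation, which need not be fair. Schematic unification~\cite{Cerna} treats families of problems indexed by one integer. Non-failure analysis~\cite{DLH} excludes failure for programs with given modes and types.

Several ingredients of our proofs come from elsewhere. Trees labelled by uninstantiated clauses, and the use of modes to describe their data flow, follow Deransart and Ma{\l}uszy\'nski~\cite{DM}. Ancona and Dovier~\cite{AD} proved co-SLD resolution sound by unfolding a refutation into an infinite derivation in the sense of~\cite{JS}. Building an mgu from an equivalence relation is classical~\cite{Courcelle,PW}. Threads resemble the paths used in flow analysis by context-free reachability~\cite{MR}, and condition (T1) resembles the straightness condition on paths in proof nets~\cite{DR}. Reading an infinite unification problem as a two-stack machine goes back to the undecidability proof for semi-unification~\cite{KTU}. What we add is the clash test as a criterion for closing co-inductive loops, and the theorems about the resulting calculus.

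The main limitation is that the choice of clauses must be regular. The Fibonacci stream computed with unary addition is not covered, because its proof contains additions of unbounded length. A natural next step is to let a link choose among several clauses according to the symbol that a thread delivers to it.

\appendix
\section{An Algorithm for the Clash Test}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Read a crossing $(e,d,\pi)$ as a configuration with control state $(e,d)$ and stack $\pi$, with the top on the left and a bottom marker underneath. Conditions (T1) and (T2) do not depend on the suffix $\gamma$. So the steps of Definition~\ref{def:thread} are generated by prefix rewriting rules
\[(e,d)\,\alpha\longrightarrow(e',d')\,\beta.\]
There is at most one rule for each choice of two directed links and two variable occurrences, and the conditions can be checked in polynomial time. Using fresh intermediate states, split each rule into $|\alpha|$ pops followed by $|\beta|$ pushes. This gives a pushdown system of polynomial size.

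A first or last crossing of a clash is given by a directed link and a symbol position in one of its ports. There are polynomially many such configurations, each of polynomial size. For each pair of a possible first and last crossing with different symbols, test whether the second is reachable from the first in zero or more steps. Reachability between two given configurations of a pushdown system is decidable in polynomial time~\cite{BEM}. The graph is clash-free exactly when all these tests fail.
\end{proof}

The same algorithm applies to the unfinished graph at any stage of a derivation. A clash survives the addition of nodes and links, so an interpreter may backtrack as soon as one appears.

\end{document}
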